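# On the Robustness of Spectral Clustering with Many Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering embeds a graph using the bottom eigenvectors of its Laplacian and then runs $k$-means. Extra edges inside the true clusters ought to help, and semidefinite programs are known to tolerate them. How far spectral clustering shares this robustness has been open. Existing guarantees need two clusters with a strong signal, or need the internal edges to outnumber the crossing ones.

We locate the threshold for the unnormalized Laplacian in the symmetric stochastic block model with $k$ clusters. We assume that degrees are polynomial in $n$ and that each vertex expects at least $\log n$ neighbors in each cluster. Our upper and lower bounds on the signal-to-noise ratio match within a factor $O(\sqrt{\log n})$, and within a constant in dense graphs. For constant edge probabilities, the algorithm survives an adversary who sees the graph for up to $\Theta(n^{1/3})$ clusters. If the adversary does not see the graph, it handles order $\sqrt{n/\log n}$ clusters.

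## 1 Introduction

Graph clustering asks for a partition of a network into groups that are well connected inside and sparsely connected to each other. A standard method represents each vertex by its coordinates in a few Laplacian eigenvectors and clusters the resulting points [vL07]. Most exact recovery guarantees for this method concern homogeneous random graphs. *Does it still work when the clusters are denser than the model says, in an irregular way?*

**Stochastic block model.** A set $V$ of $n$ vertices is split into $k\ge2$ hidden clusters $V_1,\dots,V_k$ of size $m=n/k$. A pair of vertices is *internal* if both lie in one cluster, and *crossing* otherwise. The random graph $G_0$ contains each internal pair with probability $p$ and each crossing pair with probability $q<p$, independently. We write
$$\gamma=m(p-q),\qquad \Delta=nq,\qquad d=\gamma+\Delta,\qquad \mathsf{snr}=\gamma^2/d .$$
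Up to an additive $p$, the expected degree is $d$.

**Insertion adversaries.** Following the semirandom model of [FK01], an adversary picks a graph $H$ of internal pairs, and the algorithm receives $G=G_0\cup H$. The adversary is *adaptive* if $H$ may depend on $G_0$, and *oblivious* if $H$ is independent of $G_0$. An oblivious adversary can raise each internal edge probability to any value in $[p,1]$.

### 1.1 Motivations: Robustness of Spectral Algorithms

Insertions only strengthen the planted partition, so they test whether an algorithm depends on incidental features of the model. Convex relaxations pass this test [FK01, ZC24], and they succeed for all $k$ once $\mathsf{snr}\ge C\log n$ [CX16].

Bhaskara et al. [BJK+24] asked under which semirandom models Laplacian spectral algorithms achieve exact recovery. For two clusters, they showed that the normalized Laplacian fails under oblivious insertions, while the unnormalized Laplacian tolerates certain insertions. They left open whether their cap on internal probabilities can be removed, and whether their degree and gap requirements for adaptive insertions can be lowered.

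We study these questions in the block model with $k$ clusters. The main new difficulty is that $\Delta$ is typically much larger than $\gamma$. When $k$ is large, almost all edges at a vertex may leave its cluster.

### 1.2 Our Results

We analyze the following algorithm, which has no trimming, sample splitting or clean-up on the graph.

> **Algorithm 1: Unnormalized spectral clustering**
>
> Input: a graph $G$ and the number $k$.
>
> 1. Let $X\in\mathbb R^{n\times k}$ contain orthonormal eigenvectors for the $k$ smallest eigenvalues of the Laplacian of $G$. Let $\rho(u)$ be row $u$ of $X$.
> 2. Run Lloyd's $k$-means iterations on the points $\rho(u)$ until they stabilize, starting from farthest-point seeds.

Call $\rho$ *separated* if every distance between clusters is at least four times every distance within a cluster, as in [Vu18]. Let $\bar\rho_a$ be the mean of $\rho$ on $V_a$. Call $v\in V_a$ *misplaced* if $\rho(v)$ is strictly closer to some other $\bar\rho_b$ than to $\bar\rho_a$. If a vertex is misplaced, the planted partition is neither a $k$-means minimizer nor a fixed point of Lloyd's iterations, so no seeding can help.

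Fix $\alpha\in(0,1)$. The main theorem assumes
$$\Delta\ge n^{\alpha}\qquad\text{and}\qquad mq\ge\log n. \tag{1}$$
Define
$$\Phi=\max_{j\ge1}\Big(\frac{\min\{\Delta^j,\,n\}}{k}\Big)^{\frac1{j+1}},\qquad 
\Phi^+=\max_{j\ge1}\Big(\frac{\min\{\Delta^j\log n,\,n\}}{k}\Big)^{\frac1{j+1}},$$
where $j$ ranges over the integers. Note that $1\le\Phi\le\Phi^+\le\Phi\sqrt{\log n}$.

**Theorem 1.1 (Adaptive insertions).** There are $c,C>0$, depending only on $\alpha$, such that under (1) and for large $n$, the following hold with probability at least $1-1/n$ over $G_0$.

1. If $\mathsf{snr}\ge C\Phi^+$, then for every graph $H$ of internal pairs, $\rho$ is separated and Algorithm 1 returns the planted partition.
2. If $p\le0.9$ and $C\log n\le\mathsf{snr}\le c\,\Phi$, then some graph $H$ of internal pairs, with maximum degree at most $\gamma/10$, produces a misplaced vertex. Hence Algorithm 1 fails.

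The next theorem shows that the failure in part 2 is caused by adaptivity. It does not need (1).

**Theorem 1.2 (Oblivious insertions).** There is an absolute constant $C$ such that if $\mathsf{snr}\ge C\log n$ and $H$ is independent of $G_0$, then Algorithm 1 returns the planted partition with probability $1-O(1/n)$.

For constant $q<p$ we have $\mathsf{snr}\asymp m^2/n$ and $\Phi\asymp\Phi^+\asymp\sqrt m$. This gives the following.

**Corollary 1.3.** Fix $0<q<p\le0.9$. There are $c,C>0$ such that, with high probability:

- If $k\le cn^{1/3}$, Algorithm 1 succeeds against every adaptive adversary.
- If $Cn^{1/3}\le k\le c\sqrt{n/\log n}$, it fails against an adaptive adversary, but succeeds against any given oblivious one.

### 1.3 Comparison with Existing Analysis of Spectral Clustering

**Without an adversary.** For two clusters, adjacency and Laplacian eigenvectors reach the information-theoretic threshold [AFWZ20, DLS21]. Plain SVD of the adjacency matrix handles $\sqrt n/\mathrm{polylog}(n)$ clusters in dense graphs [MaZ23]. These proofs use independence of the edges, which an adaptive adversary destroys.

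**Comparison with [BJK+24].** That paper treats $k=2$.

- Its oblivious result needs the internal probabilities to be $O(p-q)$, apart from a limited number of planted edges. Theorem 1.2 removes this cap for every $k$.
- Its adaptive result allows arbitrary internal graphs with a large enough degree and spectral gap. In the block model it requires $\gamma\ge C(\Delta+\sqrt n)$. Under (1), Theorem 1.1 needs at most $\gamma\ge\Delta^{1-c(\alpha)}$, and it identifies the correct exponent.

**Deterministic bounds.** The rowwise perturbation bound of [BDS21] covers $k$ clusters and is unaffected by insertions. It needs the algebraic connectivity of each cluster to exceed the largest crossing degree by at least a logarithmic factor. It therefore does not apply to constant $p$ and $q$.

**Regarding parameters in Theorem 1.1.** If $\Delta=n^x$ and $k=n^y$ with $y<x$, the threshold for $\mathsf{snr}$ has exponent
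$$\max_{j\ge1}\frac{\min\{jx,1\}-y}{j+1}.$$
This function of $x$ alternates between slopes and plateaus. For bounded $k$ it begins as follows.

| $x$ | $[2/3,1]$ | $[1/2,2/3]$ | $[3/8,1/2]$ | $[1/3,3/8]$ |
|---|---|---|---|---|
| exponent | $x/2$ | $1/3$ | $2x/3$ | $1/4$ |

Failure extends below $\mathsf{snr}=C\log n$, without the degree bound on $H$, whenever some $p'\in(p,0.9]$ meets the conditions of part 2. The adversary first raises $p$ to $p'$ by random insertions. For example, with $k=2$ and constant $q<0.9$, the adaptive threshold is $p-q\asymp n^{-1/4}$. Against an oblivious adversary, $p-q\ge C\sqrt{\log n/n}$ suffices.

### 1.4 Proof Outline and Technical Contributions

**Upper bound.** We expand the embedding error in powers of the centered adjacency matrix. The inserted edges enter only through an averaging operator that acts inside clusters. We bound term $j$ in two ways. The operator norm gives a relative error of $\sqrt{m/\mathsf{snr}^{j+1}}$. A mixed norm, which is a maximum within clusters and Euclidean across them, gives roughly $\sqrt{\Delta^j/(k\,\mathsf{snr}^{j+1})}$. Averaging inside clusters increases neither norm. Taking the better bound for each $j$ produces the threshold.

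**Lower bound.** The adversary attacks a vertex $v$ without touching any vertex within distance $j-1$ of it. A polynomial of degree less than $j$ in the Laplacian, applied to $e_v$, cannot detect the new edges. Subtracting such a polynomial from the resolvent therefore isolates term $j$. The adversary makes this term large by joining vertices that have many length-$j$ paths to $v$ with vertices that have few neighbors in the cluster of $v$.

**Technical contribution.** Entrywise analysis through series and polynomials in a random matrix appears in [EBW18, MuZ24, MaZ23]. Our proof of Theorem 1.2 uses the leave-one-out method of [AFWZ20, DLS21]. The new ingredients are a mixed-norm expansion that holds for all $H$ at once, and an attack showing that its dominant term can be attained.

### 1.5 Discussion and Future Directions

Our results show that unnormalized spectral clustering needs polynomially more signal than convex relaxations under adaptive insertions. Outside the dense case, a gap of up to $\sqrt{\log n}$ remains between our two bounds. We do not treat unequal cluster sizes or deletions of crossing edges, and we do not determine the adaptive threshold when (1) fails.

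## 2 Preliminaries

**Notations.** Let $J=\lceil1/\alpha\rceil$. The symbols $\lesssim$ and $\gtrsim$ hide constants depending only on $\alpha$, and $n$ is large. Let $\mathbf 1_a$ be the indicator vector of $V_a$. Set $P=\frac1m\sum_a\mathbf 1_a\mathbf 1_a^\top$ and $Q=I-P$.

We write $\|\cdot\|$ for the Euclidean and operator norms. The mixed norm is
$$\|y\|_\diamond=\Big(\sum_{a=1}^k\max_{u\in V_a}|y_u|^2\Big)^{1/2}.$$
For $*\in\{2,\infty,\diamond\}$, let $\|B\|_{2\to*}=\max_{\|x\|=1}\|Bx\|_*$. Then $\|B\|_{2\to\infty}$ is the largest row norm, and $\|B\Lambda\|_{2\to*}\le\|B\|_{2\to*}\|\Lambda\|$.

Let $A$ and $L_0$ be the adjacency matrix and Laplacian of $G_0$. Put
$$W=A-\mathbb EA,\qquad \delta=W\mathbf 1,\qquad E=\operatorname{diag}(\delta)-W=L_0-\mathbb EL_0 .$$
The Laplacian of $G$ is $L=L_0+L'$, where $L'$ is the Laplacian of the new edges. These edges are internal, so $L'=QL'=L'Q$. Since $\mathbb EL_0=\gamma Q+\Delta I-q\mathbf 1\mathbf 1^\top$, we work with
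$$M:=L+q\mathbf 1\mathbf 1^\top-\Delta I=\gamma Q+L'+E. \tag{2}$$
For a large absolute constant $C_0$, set
$$\nu=C_0\sqrt{d\log n},\qquad \eta=\nu/\gamma=C_0\sqrt{\log n/\mathsf{snr}} .$$
If (1) holds and $\mathsf{snr}\ge1$, then $m\ge\gamma\ge\sqrt\Delta\ge n^{\alpha/2}$.

**Proposition 2.1 (Concentration).** If $d\ge\log n$, then with probability $1-O(n^{-3})$:

- **(E0)** $\|W\|\le C_0\sqrt d$ and $\|W\|+\|\delta\|_\infty+1\le\nu$.

This remains true if a fixed symmetric set of entries of $W$ is replaced by zero. If (1) holds and $\mathsf{snr}\ge1$, then also, with probability $1-O(n^{-3})$:

- **(E1)** Every vertex has degree at most $2d$ and at least $\Delta/4$ crossing edges. It has at most $C_0mp$ neighbors in its own cluster and at most $C_0mq$ in each other cluster.
- **(E2)** $\sum_{u\in V_a}\delta_u^{2j}\lesssim md^j$ for all $a$ and $1\le j\le J$, and $\|EP\|\lesssim\sqrt d$.
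- **(E3)** $\|EP\|_{2\to\diamond}\lesssim\sqrt{d\log n/m}$.

**Proposition 2.2 (Anti-concentration).** Let $Z=\sum_sf_s\xi_s$, where $f_s\ge1$ and the $\xi_s$ are independent Bernoulli variables with means at most $0.9$. Suppose $\sum_s\mathbb E\xi_s\ge\mu>0$. Then for an absolute $c>0$ and some $x\ge0$,
$$\Pr[Z\le x]\ge c,\qquad \Pr\big[Z\ge x+c\max\{1,\sqrt\mu\}\big]\ge c\min\{1,\mu\}.$$

Both propositions are proved in Appendix A.

**Proposition 2.3 (Spectrum).** Suppose $\|E\|\le\nu$ and $\eta\le1/100$. Let $L'$ be the Laplacian of any nonnegatively weighted graph of internal pairs. Then $M$ has $k$ eigenvalues in $[-\nu,\nu]$, and the others are at least $\gamma-\nu$. The matrices $M$ and $L$ have the same bottom $k$-dimensional eigenspace. Its projector $\Pi$ satisfies $\|(I-\Pi)P\|\le2\eta$.

*Proof.* The matrix $\gamma Q+L'$ vanishes on the range of $P$ and is at least $\gamma$ on its complement. Weyl's inequality gives the first claim. Next, $M\mathbf 1=L\mathbf 1=0$, $L\succeq0$, and $L=M+\Delta I$ on $\mathbf 1^\perp$. This gives the second claim. Finally, $M(I-\Pi)P=(I-\Pi)EP$, so $(\gamma-\nu)\|(I-\Pi)P\|\le\nu$. ∎

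Distances in the embedding depend only on $\Pi=XX^\top$. We may therefore take $MX=X\Lambda$ with $\|\Lambda\|\le\nu$.

## 3 Analysis of Spectral Clustering under Insertions

Throughout this section, assume (E0) and $\eta\le1/100$. Let $Y=QX$. For $u\in V_a$, row $u$ of $Y$ is $\rho(u)-\bar\rho_a$.

**Lemma 3.1 (Rounding).** If $\|Y\|_{2\to\infty}\le0.1/\sqrt m$, then $\rho$ is separated and Algorithm 1 succeeds.

*Proof.* By Proposition 2.3, for $a\ne b$,
$$\|\bar\rho_a-\bar\rho_b\|=\frac{\|\Pi(\mathbf 1_a-\mathbf 1_b)\|}{m}\ge(1-2\eta)\sqrt{2/m}\ge1/\sqrt m.$$
Distances are thus at most $0.2/\sqrt m$ within clusters and at least $0.8/\sqrt m$ between clusters. Farthest-point seeding picks one point from each cluster. The first assignment is then the planted partition, which is stable. ∎

### 3.1 A Series for the Embedding Error

**Lemma 3.2.** For every $B\in\mathbb R^{n\times k}$, the equation
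$$(\gamma I+L')Z+Q\operatorname{diag}(\delta)Z-Z\Lambda=QB$$
has a unique solution $Z=\mathcal S(B)$. For each $*\in\{2,\infty,\diamond\}$,
$$\|\mathcal S(B)\|_{2\to*}\le\frac3\gamma\|B\|_{2\to*}.$$

*Proof.* Let $T=\gamma(\gamma I+L')^{-1}$. The matrix $\gamma I+L'$ is strictly diagonally dominant with nonpositive off-diagonal entries, so $T$ is entrywise nonnegative. Also, $T$ is symmetric, is block diagonal with respect to the clusters, and satisfies $T\mathbf 1=\mathbf 1$. Hence $T$ increases none of the three vector norms. The same holds for $P$, so $Q$ increases them by a factor of at most $2$.

Multiplying the equation by $T$ shows that any solution satisfies
$$\gamma\|Z\|_{2\to*}\le2\|B\|_{2\to*}+3\nu\|Z\|_{2\to*}.$$
This gives the bound. Taking $B=0$ shows that the linear map on the left of the equation is injective, and hence invertible. ∎

Apply $Q$ to $MX=X\Lambda$ and use $EX=EPX+\operatorname{diag}(\delta)Y-WY$. We obtain
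$$Y=\mathcal S(WY-EPX). \tag{3}$$
Since $3\|W\|/\gamma\le3\eta<1$, iteration gives a convergent series
$$Y=\sum_{j\ge0}Y_j,\qquad Y_0=-\mathcal S(EPX),\qquad Y_{j+1}=\mathcal S(WY_j).$$

### 3.2 The Upper Bound of Each Term

Write $\sigma_j=\sqrt m\,\|Y_j\|_{2\to\infty}$.

**Lemma 3.3.** Assume (E0)–(E3). For every $H$,
$$\sigma_j\lesssim(3C_0)^j\sqrt{\frac{m}{\mathsf{snr}^{j+1}}}\qquad(j\ge0), \tag{4}$$
$$\sigma_j\lesssim\sqrt{\frac{\log n}{\mathsf{snr}}}+\sqrt{\frac{\Delta^j\log n}{k\,\mathsf{snr}^{j+1}}}\qquad(0\le j\le J). \tag{5}$$

*Proof.* Lemma 3.2, (E0) and (E2) give $\|Y_j\|\lesssim(3C_0\sqrt d/\gamma)^j\sqrt d/\gamma$. Row norms are at most the operator norm, so (4) follows.

For (5), let $y$ be a vector and put $y^*_b=\max_{w\in V_b}|y_w|$. Let $u\in V_a$. By (E1), the sum $\sum_{w\in V_b}|W_{uw}|$ is $O(mq)$ for $b\ne a$, and $O(mp)=O(\gamma+mq)$ for $b=a$. Therefore
$$|(Wy)_u|\lesssim\gamma y_a^*+mq\sum_by_b^*\le\gamma y^*_a+\frac{\Delta}{\sqrt k}\|y\|_\diamond .$$
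It follows that
$$\|Wy\|_\diamond\lesssim d\,\|y\|_\diamond,\qquad \|Wy\|_\infty\lesssim\gamma\|y\|_\infty+\frac{d}{\sqrt k}\|y\|_\diamond .$$
Put $\beta_j=\sqrt m\,\|Y_j\|_{2\to\diamond}$. Lemma 3.2 and (E3) now give
$$\sigma_0\le\beta_0\lesssim\sqrt{\frac{\log n}{\mathsf{snr}}},\qquad \beta_{j+1}\lesssim\frac d\gamma\,\beta_j,\qquad \sigma_{j+1}\lesssim\sigma_j+\frac{d}{\gamma\sqrt k}\,\beta_j .$$
Since $d\ge\gamma$, induction yields $\sigma_j\lesssim\beta_0\big(1+(d/\gamma)^j/\sqrt k\big)$ for $j\le J$. Finally, $d/\gamma=1+\Delta/\gamma\le1+\sqrt{\Delta/\mathsf{snr}}$, which proves (5). ∎

### 3.3 Putting It Together

*Proof of Theorem 1.1, part 1.* We have $\mathsf{snr}\ge1$, so $m\ge n^{\alpha/2}$. As $\Delta^J\ge n$, we also have $\mathsf{snr}\ge\Phi^+\ge m^{1/(J+1)}$. Thus $\eta=o(1)$. Assume (E0)–(E3), which depend only on $G_0$, and let $H$ be arbitrary.

For $1\le j\le J$, the better of (4) and (5) gives
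$$\sigma_j\lesssim\eta+(\Phi^+/\mathsf{snr})^{(j+1)/2}.$$
Also $\sigma_0\lesssim\eta$. The bounds in (4) decay geometrically, so
$$\sum_{j>J}\sigma_j\lesssim\sqrt{m/\mathsf{snr}^{J+1}}\le(\Phi^+/\mathsf{snr})^{(J+1)/2}.$$
Altogether, $\sqrt m\,\|Y\|_{2\to\infty}\lesssim\eta+\sqrt{\Phi^+/\mathsf{snr}}$. For large $C$, Lemma 3.1 applies. ∎

Theorem 1.2 also follows from (3). Its proof is in Appendix B.

## 4 Proof of the Lower Bound: Inserting Edges at a Distance

Assume the hypotheses of part 2, with $C$ large enough that $\eta\le1/100$. Since $\Phi\le\Delta$, taking $c\le1/2$ forces $\gamma\le\Delta$. Hence $d\le2\Delta$. Write $n_j=\min\{\Delta^j,n\}$ and $\tau=\sqrt{mq}$.

**The choice of the distance.** Let $\theta=4^{-J}/(32C_0)$. We fix $j\in\{1,\dots,J\}$ such that
$$\Delta^{j-1}\le\theta n,\qquad (n_j/k)^{1/(j+1)}\ge\theta\,\Phi. \tag{6}$$
To find it, let $j^*\le J$ attain the maximum in $\Phi$. If $\Delta^{j^*-1}\le\theta n$, take $j=j^*$. Otherwise take the least $j$ with $\Delta^j>\theta n$. Then $1\le j<j^*$, and
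$$(n_j/k)^{1/(j+1)}\ge(\theta m)^{1/(j+1)}\ge\theta m^{1/(j^*+1)}\ge\theta\Phi.$$

**The vectors involved.** Let $M_0=\gamma Q+E$ be the matrix (2) before any insertion, and let $\Pi_0$ be its bottom projector. Let $B_i(v)$ be the ball of radius $i$ around $v$ in $G_0$, with $B_{-1}(v)=\emptyset$. For $v\in V_a$, define
$$h=h^{(v)}=(\gamma I-M_0)^je_v,\qquad g=E\mathbf 1_a .$$
By Proposition 2.3, the resolvents $R_0=(M_0-\zeta I)^{-1}$ and $R=(M-\zeta I)^{-1}$ have norm at most $3/\gamma$ on the circle $|\zeta|=\gamma/2$. Let $\operatorname{avg}$ denote the mean over this circle, and put
$$r(\zeta)=ER_0\,g,\qquad \psi_u=g_u^2+\eta^{-2}\operatorname{avg}|r(\zeta)_u|^2 .$$
The numbers $\psi_u$ depend on $a$ and $G_0$, but not on $v$ or $H$. Since $\|r(\zeta)\|\le3\eta\|g\|$, (E2) gives
$$\sum_u\psi_u\le10\|g\|^2\lesssim md\lesssim n\tau^2. \tag{7}$$
Call $u$ *$K$-typical* if $\psi_u\le K^2\tau^2$.

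### 4.1 The Effect of Distant Edges

**Lemma 4.1.** Assume (E0). Let $H$ consist of $|H|$ internal non-edges of $G_0$, with maximum degree at most $D\le\gamma/10$. Suppose all their endpoints are $K$-typical and lie outside $B_{j-1}(v)$. Then
$$\Big|\gamma^{j+2}\,e_v^\top(\Pi-\Pi_0)\mathbf 1_a-h^\top L'g\Big|\le2^{j+7}\Big(\frac D\gamma+\eta\Big)K\tau\sqrt{D|H|}\;\|h\| .$$

*Proof.* The contour formula for spectral projectors and the identity $R-R_0=-RL'R_0$ give
$$e_v^\top(\Pi-\Pi_0)\mathbf 1_a=\frac1{2\pi \mathrm i}\oint_{|\zeta|=\gamma/2}(Re_v)^\top L'R_0\mathbf 1_a\,d\zeta. \tag{8}$$

*The right factor.* From $M_0\mathbf 1_a=g$ we get $R_0\mathbf 1_a=(R_0g-\mathbf 1_a)/\zeta$. Applying $Q$ to $(M_0-\zeta I)R_0g=g$ gives $(\gamma-\zeta)QR_0g=Q(g-r)$. As $L'=L'Q$,
$$L'R_0\mathbf 1_a=\frac{L'(g-r)}{\zeta(\gamma-\zeta)} .$$

*The left factor.* Let $\mathcal U_i$ be the span of $\mathbf 1$ and the vectors $e_u$ with $u\in B_i(v)$. The matrix $M_0=L_0+q\mathbf 1\mathbf 1^\top-\Delta I$ maps $\mathcal U_i$ into $\mathcal U_{i+1}$, and $L'$ vanishes on $\mathcal U_{j-1}$. By induction, $(\gamma I-M)^ie_v=(\gamma I-M_0)^ie_v$ for $i\le j$, and $L'$ annihilates this vector for $i<j$. The exact expansion
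$$R=\sum_{i<j}\frac{(\gamma I-M)^i}{(\gamma-\zeta)^{i+1}}+\frac{R\,(\gamma I-M)^j}{(\gamma-\zeta)^j}$$
therefore gives $L'Re_v=L'Rh/(\gamma-\zeta)^j$.

Put $r'=(L'+E)Rh$. Applying $Q$ to $(M-\zeta I)Rh=h$ gives $(\gamma-\zeta)QRh=Q(h-r')$. Hence
$$L'Re_v=\frac{L'(h-r')}{(\gamma-\zeta)^{j+1}} .$$

*The integral.* The integrand in (8) equals
$$\frac{(h-r')^\top L'(g-r)}{\zeta(\gamma-\zeta)^{j+2}} .$$
The term $h^\top L'g$ contributes its residue at zero, which is $h^\top L'g/\gamma^{j+2}$. The remaining terms contribute at most
$$(2/\gamma)^{j+2}\operatorname{avg}\big(\|r'\|\,\|L'g\|+\|h-r'\|\,\|L'r\|\big). \tag{9}$$
Since $\|L'\|\le2D$, we have $\|r'\|\le6(D/\gamma+\eta)\|h\|\le\|h\|$. For any complex vector $y$,
$$\|L'y\|^2\le2D\sum_{uw\in H}|y_u-y_w|^2\le4D\sum_{uw\in H}\big(|y_u|^2+|y_w|^2\big).$$
Typicality gives $\|L'g\|\le K\tau\sqrt{8D|H|}$ and $\operatorname{avg}\|L'r\|\le\eta K\tau\sqrt{8D|H|}$. Substituting these bounds in (9) proves the lemma. ∎

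### 4.2 Finding Useful Pairs

We have $h^\top L'g=\sum_{uw\in H}(h_u-h_w)(g_u-g_w)$. The next lemma supplies many pairs whose contribution is negative.

**Lemma 4.2.** There are $\kappa,c_1>0$, depending only on $\alpha$, such that with probability $1-O(n^{-3})$ the following holds for every $a$ and every $v\in V_a$. There is a set $S(v)\subseteq B_j(v)\setminus(B_{j-1}(v)\cup V_a)$ with these properties:

1. $|S(v)|\ge c_1n_j$, and $S(v)$ has at most $\kappa m$ vertices in each cluster.
2. Each $u\in S(v)$ has at least $3\kappa m$ *partners*. A partner is a non-neighbor $w$ in the cluster of $u$, outside $S(v)\cup B_{j-1}(v)$, such that
$$(h_u-h_w)(g_u-g_w)\le-c_1\tau\sqrt{\Delta^j/n_j}.$$

*Proof.* Fix $v$, and write $B_i=B_i(v)$ and $F_i=B_i\setminus B_{i-1}$. By breadth-first search, reveal all pairs with an endpoint in $B_{j-2}$. This determines $B_{j-1}$. It also determines the number $f_s\ge1$ of shortest paths from $v$ to each $s\in F_{j-1}$. All other pairs remain independent with their original laws.

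*The revealed part.* We claim that
$$|B_{j-1}|\le n/16,\qquad |V_a\cap B_{j-2}|\le m/2,\qquad |F_{j-1}|\ge(\Delta/8)^{j-1}, \tag{10}$$
unless (E1) fails or an event of probability $\exp(-n^{\Omega(1)})$ occurs.

By (E1) and (6), $|B_{j-1}|\le2(4\Delta)^{j-1}\le n/(16C_0)$. Counting the crossing edges at $V_a\cap B_{j-2}$ gives
$$|V_a\cap B_{j-2}|\cdot\Delta/4\le|B_{j-1}|\cdot C_0mq,$$
which proves the second inequality.

For the third, let $i\le j-2$, and suppose $|B_i|\le n/2$ and $|F_i|\ge(\Delta/8)^i$. Each vertex outside $B_i$ joins $F_{i+1}$ independently, with probability at least $\frac12\min\{1,q|F_i|\}\ge\frac12q(\Delta/8)^i$. So $|F_{i+1}|$ has mean at least $2(\Delta/8)^{i+1}$. The Chernoff bound completes the induction.

*The unrevealed part.* Condition on revealed data satisfying (10). For $u\notin B_{j-1}\cup V_a$, put
$$x_u=\sum_{s\in F_{j-1}}f_sA_{us},\qquad t_u=\sum_{s\in V_a\setminus B_{j-2}}A_{us}.$$
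Such a vertex has no neighbor in $B_{j-2}$, so $g_u=mq-t_u$.

Since $\gamma I-M_0=dI-L_0-q\mathbf 1\mathbf 1^\top$, the vector $h$ differs from $(dI-L_0)^je_v$ by a multiple of $\mathbf 1$. Outside $B_{j-1}$, the latter vector counts paths of length $j$ from $v$. Thus $h_u-x_u$ does not depend on $u$.

The pairs $(x_u,t_u)$ are independent across $u$ and identically distributed within each cluster. They are also independent of the edges among these vertices.

Apply Proposition 2.2 to $x_u$ with $\mu=q|F_{j-1}|\gtrsim\Delta^j/n$, and to $t_u$ with $\mu=mq/2$. For each cluster this gives thresholds $x^*,t^*\ge0$. For a small $c_2=c_2(\alpha)$, call $u$

- *low* if $x_u\le x^*$ and $t_u\le t^*$;
- *high* if $x_u\ge x^*+c_2\sqrt{\Delta^j/n_j}$ and $t_u\ge t^*+c_2\tau$.

Both $x_u$ and $t_u$ are increasing functions of the unrevealed edges. By Harris's inequality, for some $c_3=c_3(\alpha)>0$,
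$$\Pr[u\text{ is low}]\ge c_3,\qquad\Pr[u\text{ is high}]\ge c_3n_j/n .$$
A high vertex has $x_u>0$, so it lies in $B_j$. A high $u$ and a low $w$ in the same cluster satisfy $(h_u-h_w)(g_u-g_w)\le-c_2^2\tau\sqrt{\Delta^j/n_j}$.

By (10), at least $k-1-k/8\ge k/4$ clusters other than $V_a$ have at least $m/2$ vertices outside $B_{j-1}$. Let $\kappa=c_3/500$. In each of these clusters, reserve $\lfloor\kappa m\rfloor$ such vertices in advance. Let $S(v)$ consist of the reserved vertices that are high. Except with probability $\exp(-n^{\Omega(1)})$, Chernoff bounds give the following:

- $|S(v)|\gtrsim n_j$.
- Each of these clusters has at least $c_3m/8$ unreserved low vertices.
- Each reserved vertex is nonadjacent to at least $c_3m/160\ge3\kappa m$ of the unreserved low vertices in its cluster. This uses $p\le0.9$.

A union bound over $v$ finishes the proof. ∎

### 4.3 Putting It Together

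*Proof of Theorem 1.1, part 2.* Assume (E0)–(E2) and the conclusion of Lemma 4.2. We choose constants in the order $K$, $\varepsilon$, $C$, $c$.

**Choosing the cluster.** We have $\gamma I-M_0=\gamma P+W-\operatorname{diag}(\delta)$. The triangle inequality for the Schatten $2j$-norm gives
$$\sum_{v\in V}\|h^{(v)}\|^2=\operatorname{tr}(\gamma I-M_0)^{2j}\lesssim k\gamma^{2j}+nd^j .$$
For $c\le\theta$, (6) gives $\mathsf{snr}^j\le\mathsf{snr}^{j+1}\le m$. So $k\gamma^{2j}=k\,\mathsf{snr}^jd^j\le nd^j$. We may therefore fix a cluster $V_a$ on which the average of $\|h^{(v)}\|^2$ is $\lesssim\Delta^j$.

**Choosing the vertex.** Call a vertex *bad* if it is not $K$-typical, or if its cluster contains more than $\kappa m$ vertices that are not $K$-typical. By (7), the number of bad vertices is $\lesssim n/K^2$.

A walk from $u\notin V_a$ to $V_a$ contains a step that enters $V_a$. By (E1), there are at most $j(4\Delta)^{j-1}C_0mq\lesssim m\Delta^j/n$ such walks of length $j$. Hence $u$ lies in $S(v)$ for $\lesssim mn_j/n$ vertices $v\in V_a$. On average over $v\in V_a$, the set $S(v)$ thus contains $\lesssim n_j/K^2$ bad vertices.

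The average of $(\Pi_0\mathbf 1_a)_v^2$ over $v\in V_a$ is at most $1$. Take $K$ large and apply Markov's inequality, with factor $4$, to the three averages. We obtain $v\in V_a$ with
$$\|h\|\lesssim\Delta^{j/2},\qquad(\Pi_0\mathbf 1_a)_v\le2,\qquad|S|\ge c_1n_j/2,$$
where $S$ is the set of vertices in $S(v)$ that are not bad.

**Choosing the edges.** Let $D=\lfloor\varepsilon\gamma\rfloor$ with $\varepsilon\le\min\{\kappa,1/10\}$. Process the vertices of $S$ in turn. Join each to $D$ of its $K$-typical partners that have so far received fewer than $D$ new edges.

This is always possible. There are at least $3\kappa m$ partners, and at most $\kappa m$ of them are not typical. The cluster receives at most $\kappa mD$ new edges, so at most $\kappa m$ partners are full. This leaves at least $\kappa m\ge D$ choices.

The resulting graph $H$ has $D|S|$ edges and meets the conditions of Lemma 4.1. Moreover,
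$$h^\top L'g\le-c_1D|S|\,\tau\sqrt{\Delta^j/n_j}\le-c_4D\tau\sqrt{|S|\Delta^j},\qquad c_4=c_1^{3/2}/\sqrt2 .$$
The error in Lemma 4.1 is $\lesssim(\varepsilon+\eta)KD\tau\sqrt{|S|\Delta^j}$. Recall that $\eta\le C_0/\sqrt C$. For small $\varepsilon$ and large $C$, the error is at most $\frac12c_4D\tau\sqrt{|S|\Delta^j}$. Using $\tau^2=\Delta/k$, $d\le2\Delta$ and (6), we get
$$-e_v^\top(\Pi-\Pi_0)\mathbf 1_a\gtrsim\frac{\tau\sqrt{n_j\Delta^j}}{\gamma^{j+1}}\gtrsim\sqrt{\frac{n_j}{k\,\mathsf{snr}^{j+1}}}\ge(\theta/c)^{(j+1)/2}.$$
For small $c$, the left side is at least $3$. Hence $(\Pi\mathbf 1_a)_v\le-1$.

**The vertex is misplaced.** Since $\sum_b\Pi\mathbf 1_b=\mathbf 1$, some $b\ne a$ has $(\Pi\mathbf 1_b)_v>0$. For every $b$ we have $\langle\rho(v),\bar\rho_b\rangle=(\Pi\mathbf 1_b)_v/m$ and $\|\bar\rho_b\|^2\le1/m$. Therefore
$$\|\rho(v)-\bar\rho_a\|^2-\|\rho(v)-\bar\rho_b\|^2\ge\frac2m\big((\Pi\mathbf 1_b)_v-(\Pi\mathbf 1_a)_v\big)-\frac1m>0 .$$
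So $v$ is misplaced. ∎

## A Useful Inequalities

Besides the scalar Chernoff, Hoeffding and Bernstein bounds, we use the following results. Here $C$ denotes an absolute constant.

- **(A1)** [BvH16] Let $W$ be a symmetric $n\times n$ matrix whose upper entries are independent, centered and bounded by $1$. If the variances in each row sum to at most $d$, then $\|W\|\le C(\sqrt d+\sqrt{\log n})$ with probability at least $1-n^{-3}$.
- **(A2)** [Ver18, Theorem 4.4.5] A $k\times k$ matrix with independent centered entries of sub-Gaussian norm at most $s$ has norm at most $Cs(\sqrt k+t)$ with probability at least $1-2e^{-t^2}$.
- **(A3)** [Tro12] Let $\xi_u$ be independent, centered and bounded by $1$, with total variance at most $d$. For fixed $y_u\in\mathbb R^n$, we have $\|\sum_u\xi_uy_u\|\le C(\sqrt{d\log n}+\log n)\max_u\|y_u\|$ with probability at least $1-n^{-4}$.
- **(A4)** [Rog61] Let $\mathcal Q(Z,\ell)=\sup_x\Pr[x\le Z\le x+\ell]$. For independent $Z_s$ and $\ell\ge\lambda>0$,
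$$\mathcal Q\Big(\sum_sZ_s,\ell\Big)\le\frac{C\ell}{\lambda}\Big(\sum_s\big(1-\mathcal Q(Z_s,\lambda)\big)\Big)^{-1/2}.$$
- **(A5)** [Har60] Under a product measure on $\{0,1\}^N$, two increasing events are nonnegatively correlated. So are two decreasing events.
- **(A6)** [DK70] Let $M$ and $M'$ be symmetric, each with $k$ eigenvalues in $[-\nu,\nu]$ and the others at least $\gamma-\nu>\nu$. Their bottom projectors satisfy $\|\Pi-\Pi'\|\le\|(M-M')\Pi\|/(\gamma-2\nu)$.

*Proof of Proposition 2.1.* (E0) follows from (A1) and Bernstein's inequality. Both remain valid when entries are set to zero. (E1) follows from the Chernoff bound and (1).

For (E2), write $\delta=\delta^++\delta^-$, where $\delta_u^+=\sum_{w>u}W_{uw}$. Each of the two vectors has independent coordinates. Bernstein's inequality gives $\mathbb E|\delta_u^\pm|^{2j}\lesssim d^j$, and $\|\delta^\pm\|_\infty\le\nu$ with probability $1-O(n^{-3})$.

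Apply Hoeffding's inequality to the variables $\min\{|\delta_u^\pm|,\nu\}^{2j}$ for $u\in V_a$. Their sum exceeds its mean by $md^j$ with probability at most $\exp(-\Omega(m/\log^{2j}n))$. Since $m\ge n^{\alpha/2}$, this proves the first claim. The second follows from (E0) and
$$\|\operatorname{diag}(\delta)P\|^2=\max_a\frac1m\sum_{u\in V_a}\delta_u^2.$$

For (E3), choose one vertex $u_a$ from each $V_a$, and form the $k\times k$ matrix $B_{ab}=(E\mathbf 1_b)_{u_a}$. By the definition of the mixed norm, $\sqrt m\,\|EP\|_{2\to\diamond}$ is the maximum of $\|B\|$ over these choices. There are at most $n^k$ of them.

The diagonal entries of $B$ are centered crossing degrees. With probability $1-O(n^{-3})$, all centered crossing degrees are $O(\sqrt{\Delta\log n})$.

For $a\ne b$, the entry $-B_{ab}$ is a centered $\mathrm{Bin}(m,q)$ variable. Replace it by zero if its absolute value exceeds $C_0mq$. Since $mq\ge\log n$, each such replacement has probability at most $n^{-6}$. So with probability $1-O(n^{-3})$, none occurs for any vertex and cluster. By Bernstein's inequality, the truncated entries have sub-Gaussian norm $O(\sqrt{mq})$. Their means are at most $mn^{-6}$ in absolute value.

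The entries above the diagonal involve different pairs of clusters, so they are independent. The same holds below the diagonal. Apply (A2) to each centered triangle with $t^2=(k+3)\log n$, and take a union bound over the choices of the $u_a$. This gives $\|B\|\lesssim\sqrt{mqk\log n}=\sqrt{\Delta\log n}$ for all choices. ∎

*Proof of Proposition 2.2.* We may assume $\mu=\sum_s\mathbb E\xi_s$, since a larger $\mu$ gives a stronger statement. We have $1-\mathcal Q(f_s\xi_s,1/2)\ge\mathbb E\xi_s/9$. So (A4) gives $\mathcal Q(Z,\ell)\le C_1\ell/\sqrt\mu$ for $\ell\ge1$, with an absolute $C_1\ge1$.

If $\mu\ge16C_1^2$, let $x$ be a median of $Z$ and let $\ell=\sqrt\mu/(4C_1)$. Then $\Pr[Z\le x]\ge1/2$ and $\Pr[Z>x+\ell]\ge1/4$.

Otherwise take $x=0$. Then $\Pr[Z=0]\ge e^{-3\mu}\ge e^{-48C_1^2}$ and $\Pr[Z\ge1]\ge1-e^{-\mu}\ge\frac12\min\{1,\mu\}$. ∎

## B Oblivious Insertions

*Proof of Theorem 1.2.* For large $C$ we have $\eta\le1/100$ and $d\ge\gamma\ge\mathsf{snr}\ge\log n$. Condition on $H$, and let $L_H$ be its Laplacian. Replace the entries of $W$ on $H$ by zero, redefine $\delta$ and $E$ accordingly, and set $L'=(1-p)L_H$.

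Then (2) still holds, because each pair in $H$ has weight $p+(1-p)=1$. The matrix $L'$ is now deterministic. Assume (E0). Proposition 2.3, Lemmas 3.1 and 3.2, and equation (3) apply without change. Put
$$y=\|Y\|_{2\to\infty},\qquad\beta=\|X\|_{2\to\infty}\le m^{-1/2}+y,\qquad\omega=\|WX\|_{2\to\infty}.$$
Since $WY-EPX=WX-\operatorname{diag}(\delta)PX$, equation (3) gives
$$y\le\frac3\gamma\Big(\omega+\frac{\nu}{\sqrt m}\Big). \tag{11}$$

It remains to bound $\omega$. Let $W_v$ be column $v$ of $W$. The noise on the pairs containing $v$ contributes
$$E_v=\operatorname{diag}(W_v)+\delta_ve_ve_v^\top-W_ve_v^\top-e_vW_v^\top$$
to $E$. Let $\Pi^{(v)}$ be the bottom projector of $M-E_v$. It is independent of $W_v$. By (A3), with probability $1-O(n^{-3})$, every $v$ satisfies
$$\|\Pi^{(v)}W_v\|\le\nu\,\|\Pi^{(v)}\|_{2\to\infty}.$$

By (E0), $\|E-E_v\|\le\|W\|+\|\delta\|_\infty+1\le\nu$, so Proposition 2.3 applies to $M-E_v$. Also $\|W_v\|\le\nu$ and $|\delta_v|\le\nu$, which gives $\|E_vX\|\le3\nu\beta+\omega$. By (A6),
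$$\vartheta_v:=\|\Pi-\Pi^{(v)}\|\le2(3\nu\beta+\omega)/\gamma .$$
Consequently,
$$\|\Pi W_v\|\le\nu(\beta+\vartheta_v)+\nu\vartheta_v\le(1+12\eta)\nu\beta+4\eta\omega .$$
Maximizing over $v$ gives $\omega\le2\nu\beta$. Now (11) yields $y\le9\eta/\sqrt m+6\eta y$, so $y\le0.1/\sqrt m$. Lemma 3.1 completes the proof. ∎
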